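# Fully Dynamic $k$-Center Clustering with $z$ Outliers and Constant Worst-Case Recourse in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(k,z)$-center problem asks for $k$ balls of smallest common radius that cover all but $z$ points of a metric point set. The fully dynamic algorithms of Chan et al. and of Biabani et al. for general metrics discard $(1+\epsilon)z$ points, have amortized time bounds, and may replace all $k$ centers after one update.

We give a fully dynamic $\mathcal O(1)$-approximation that uses at most $k$ centers, discards at most $z$ points, and changes only $\mathcal O(1)$ centers in every update. On a sequence of $N$ updates, its worst-case update time is $\mathcal O((k+z)\log^3N)$. Linear dependence on both $k$ and $z$ is known to be necessary. The guarantees hold with high probability against an adaptive adversary in any fixed metric space. The approximation constant is very large. If $(1+\epsilon)z$ outliers are allowed, the update time becomes $\mathcal O(\epsilon^{-2}k\log^4N)$. We also show that one center swap per update, which suffices without outliers, does not suffice with an exact outlier budget.

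## 1 Introduction

The centers of a clustering often serve as prototypes, facilities or features for some other task. When the data changes, the centers have to follow it, and every replaced center causes work downstream. A useful dynamic clustering should therefore be accurate, quick to update and stable.

In the $k$-center problem, accuracy is the largest distance from a point to its nearest center. A single erroneous point can determine this value. Charikar et al. [8] therefore allowed $z$ points to be discarded as *outliers*, and gave a greedy 3-approximation.

Two lines of research address changing point sets in general metrics. The first concerns outliers. Chan et al. [7] maintain a $(14+\epsilon)$-approximation with $(1+\epsilon)z$ outliers. They also show that respecting the budget $z$ requires amortized update time $\Omega(z)$. Biabani et al. [5], whose paper is our starting point, improve the ratio to $4+\epsilon$. Their algorithm also discards $(1+\epsilon)z$ points and takes amortized time $\mathcal O(\epsilon^{-3}k^6\log k\log\Delta)$, where $\Delta$ is the spread ratio. In both algorithms, one update can cause the whole solution to be rebuilt.

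The second line concerns *recourse*, the number of centers changed by an update. Without outliers, Łącki et al. [15] obtain a constant approximation with two swaps per update, and Forster and Skarlatos [11] need only one. Grilnberger and Skarlatos [12] combine constant worst-case recourse with $\tilde{\mathcal O}(k)$ worst-case update time against an adaptive adversary.

We ask whether such guarantees remain possible with outliers. The usual certificate of quality, a set of $k+1$ distant points, is no longer enough. Whether a cluster deserves a center now depends on its exact size. One update can also lower the optimal radius by an arbitrary factor, and different clusters may be the largest ones at the new radius.

### 1.1 Our contribution

We show that these guarantees are possible without relaxing either budget.

**Theorem 1.1.** *Let $(M,d)$ be a fixed metric space, $k\ge1$, $z\ge0$, and let $N\ge k+z+1$ be a given bound on the number of updates. There is a randomized fully dynamic algorithm that maintains at most $k$ centers from the current point set. With high probability against an adaptive adversary, the following hold for every update:*

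1. *All but at most $z$ points are within distance $\mathcal O(r_{\mathrm{OPT}})$ of a center.*
2. *The set of centers changes by $\mathcal O(1)$ points.*
3. *The update takes time $\mathcal O((k+z)\log^3N)$.*

*A deterministic variant achieves 1 and 2 with worst-case update time $\mathcal O(n\log^2n)$, where $n\geq2$ bounds the number of points present at once.*

To our knowledge, constant worst-case recourse with a constant ratio was not known for this problem, even with unlimited running time. The update time is optimal up to logarithmic factors in each parameter, by the lower bounds $\Omega(k)$ [1] and $\Omega(z)$ [7]. The spread ratio need not be bounded.

The approximation constant is very large, and we do not optimize it. In particular, we do not improve the ratio of [5]. In the setting of [5, 7], the dependence on $z$ can be removed.

**Theorem 1.2.** *Let $0<\epsilon\le1$. If $(1+\epsilon)z$ points may be discarded, the randomized guarantees of Theorem 1.1 hold with worst-case update time $\mathcal O(\epsilon^{-2}k\log^4N)$. The ratio and the recourse do not depend on $\epsilon$.*

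With an exact budget, outliers make the recourse strictly larger than in [11].

**Proposition 1.3.** *For $k=2$, $z=4$ and any fixed approximation ratio, an adaptive adversary can force both centers to be replaced in one update.*

Our main technical contribution is a dichotomy. Consider a period of $\ell$ updates. If a constant increase of the radius creates room for $\Omega(\ell)$ more points, one solution can last for the whole period. If it does not, all but $\mathcal O(\ell)$ greedy clusters are isolated from the remaining points. With a suitable tie-breaking rule, the greedy solution then changes in only $\mathcal O(\ell)$ clusters, *even if it is recomputed at a completely different radius* (Lemma 3.4). The algorithm adjusts $\ell$ so that both conclusions are available. It then spreads the $\mathcal O(\ell)$ changes over $\Omega(\ell)$ updates without ever exceeding the outlier budget.

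Several ingredients come from earlier work:

- The greedy procedure is a variant of that in [8].
- Using a surplus of covered points to postpone reclustering is central to [5].
- The trade-off between spare centers and well-separated clusters is due to Fichtenberger et al. [10], for $k$-median with amortized recourse. It was made fully dynamic in [2].
- Moving gradually between solutions was used for matchings in [19].
- Our summary of the point set uses the sampling of Mettu and Plaxton [17], dynamized along the lines of [4, 12].

### 1.2 Further related work

Offline, a 2-approximation is known when centers are input points [6]. Grunau and Rozhoň [13] observe that an exact outlier budget requires $\Omega(z^2)$ distance queries, even with randomization. Dynamic algorithms for doubling metrics appear in [18].

The study of recourse in clustering began with Lattanzi and Vassilvitskii [16]. Guo et al. [14] bound the total recourse for $k$-median with outliers under insertions. Bhattacharya et al. [3] obtain $\tilde{\mathcal O}(k)$ time and constant recourse for $k$-center, both amortized and in expectation. Fan [9] obtains polylogarithmic worst-case recourse for $k$-median. The last two results do not allow outliers.

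### 1.3 Preliminaries

**Definition 1.4** ($(k,z)$-center clustering). For a finite point set $P$, the value $r_{\mathrm{OPT}}$ is the infimum of the radii $r$ for which $k$ balls of radius $r$, centered anywhere in $M$, cover all but at most $z$ points of $P$.

**Fully dynamic model.** The point set is initially empty, and $P^t$ is the set after $t$ insertions and deletions. Superscripts refer to time. The adversary may choose each update after seeing all earlier outputs. A distance between two points that have been inserted can be evaluated in constant time. Every insertion creates a new point, possibly at distance zero from an earlier one. The *leader* of a nonempty set is its oldest point.

**Families and excess.** Put $K=k+z$. A *collection* $\mathcal C$ on $P$ is a list of at most $k$ nonempty subsets of $P$, called clusters. Its *width* is the largest diameter of a cluster, and $\operatorname{out}(\mathcal C)$ is the number of uncovered points. Its *excess* is
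$$\operatorname{ex}(\mathcal C)=|\mathcal C|+\operatorname{out}(\mathcal C)-K.$$
Thus an unused center and an unused outlier each lower the excess by one.

A *family* is a collection of disjoint clusters. Its *gain* is $\sum_{C\in\mathcal C}(|C|-1)$, so its excess is $|P|-K-\operatorname{gain}(\mathcal C)$. A family is *full* if it has $k$ clusters or covers $P$. A full family with nonpositive excess has $\operatorname{out}\le z$.

Let $g_P(D)$ be the largest gain and $u_P(D)$ the smallest excess of a family of width at most $D$. For an integer $j$, possibly negative, let
$$\delta(j)=\min\{D\ge0:u_P(D)\le j\},\qquad\min\emptyset=\infty .$$
The function $\delta$ is nonincreasing, and $\delta(0)\le2r_{\mathrm{OPT}}$. Inserting a point raises $g_P(D)$ by zero or one. Hence $|t-t'|\le h$ implies
$$|u^t(D)-u^{t'}(D)|\le h\qquad\text{and}\qquad\delta^{t'}(j+h)\le\delta^t(j).\tag{1}$$

## 2 Algorithm

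We first describe an offline procedure. It works on a *summary* of $P$, which has three parts:

- a number $\eta\ge0$;
- a partition of $P$ into *cells* of diameter at most $\eta$;
- a set $Y\subseteq P$ of *markers* that contains the leader of every cell.

The trivial summary has singleton cells, $Y=P$ and $\eta=0$. It is all that the deterministic variant needs.

**Offline algorithm.** Fix a scale $D\ge\eta$. For a marker $x$, let $\operatorname{core}(x)$ be the union of the cells whose leaders are within distance $3D$ of $x$. Let $\rho(x)$ be the largest distance from $x$ to a marker within distance $3D$ of $x$.

> **Procedure 1** GREEDY$(D)$
>
> 1. Sort the markers by decreasing $|\operatorname{core}(x)|$. Break ties by increasing $\rho(x)$, and then by age.
> 2. Scan this list. *Pick* a marker if it is farther than $9D$ from all earlier picks. Stop after $k$ picks or at the end of the list.
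> 3. Assign every cell whose leader is within distance $9D$ of a pick to the pick nearest to that leader. The cells assigned to a pick form its cluster.

The output is a full family of width at most $20D$. The cluster of a pick $c$ contains $\operatorname{core}(c)$, which contains $c$. We call $c$ *isolated* if no marker has distance in $(3D,9D]$ from $c$. In that case its cluster is $\operatorname{core}(c)=\{p\in P:d(p,c)\le4D\}$.

### 2.1 Data structure and invariants

We store a summary together with an *index*. For each marker $x$, the index has a balanced search tree of all markers, ordered by distance from $x$. Each cell leader is weighted by the size of its cell, and subtree weights are stored. Another tree stores the values $d(x,y)/3$ and $d(x,y)/9$ for all markers $x,y$. The trees are persistent, so a computation can keep reading an earlier version.

**Lemma 2.1** (Summary). *With high probability, a summary and its index can be maintained in worst-case time $\mathcal O(K\log^2N)$ per update so that, for all $t$:*

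1. *$\eta^t\le2\delta^t(10K)$, and each point inserted in the last $K$ updates is a singleton cell.*
2. *$|Y^t|\le m=\mathcal O(K\log N)$ and $|Y^t\triangle Y^{t+1}|=\mathcal O(1)$.*
3. *Until time $t+2K$, the size and leader of the surviving part of any cell of time $t$ are available in constant time.*

The proof is in Appendix B. The trivial summary has these three properties with $m=n$ and update time $\mathcal O(n\log n)$.

**Definition 2.2** (Calm scale). A scale $D$ is *$H$-calm* if $D\ge8\delta(H)$ and $u(42D)\ge-H$.

Between the widths $D/8$ and $42D$, the optimal excess then stays in $[-H,H]$. An $H$-calm scale is also $H'$-calm for $H'\ge H$. By (1), it is $(H+h)$-calm at every time at most $h$ updates away. If $H\le10K$, it satisfies $D\ge4\eta$.

Time is divided into *epochs*. An epoch starting at time $t$ has a length $\ell\le K$, which is a power of two, and a scale $D$. Put $s=2\ell-2$ and $\alpha=8\cdot42=336$. We maintain three invariants at the start of every epoch.

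① **Slack invariant:** $\delta^t(-s)\le\alpha^3\delta^t(s)$.

② **Calm invariant:** $D$ is $8\ell$-calm at time $t$.

③ **Scale invariant:** $D\le8\alpha\,\delta^t(1-\ell)$.

Each epoch also has a *base* $\mathcal G=\text{GREEDY}(D)$ and a *target* $\mathcal T$, both on $P^t$. The target is a full family of excess at most $-s$.

### 2.2 Insertion and deletion

At any time $\tau$, the algorithm holds a collection $\mathcal F$ on $P^t$, where $t$ is the start of the current epoch. Let $\nu=|P^\tau\setminus P^t|$. The collection $\mathcal F[\tau]$ on $P^\tau$ consists of

- the nonempty sets $F\cap P^\tau$ for $F\in\mathcal F$, and
- a singleton for each of the $\min(k-|\mathcal F|,\nu)$ oldest points of $P^\tau\setminus P^t$.

**The reported centers are the leaders of the clusters of $\mathcal F[\tau]$.** Thus a deleted center is replaced by the next oldest point of its cluster. A new point becomes a center if there is room, and otherwise stays uncovered. We have
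$$\operatorname{ex}(\mathcal F[\tau])\le\operatorname{ex}(\mathcal F)+\nu,\qquad
\operatorname{out}(\mathcal F[\tau])\le\max\{\operatorname{out}(\mathcal F),\ z+\operatorname{ex}(\mathcal F)+\nu\}.\tag{2}$$

### 2.3 Clustering sub-routines

Three sub-routines are used when an epoch ends. They are described and proved correct in Appendix A.

**Lemma 2.3** (ESTIMATE). *Given an $H$-calm scale with $1\le H\le10K$ and an integer $|j|\le H$, we can compute a value $\lambda(j)\in[\delta(j),\alpha\delta(j)]$ in time $\mathcal O(Hm\log^2m)$.*

**Lemma 2.4** (REPAIR). *Let $q\ge1$ and $s\ge0$ be integers, and let $E\ge\max(\eta,\delta(-s))$ be finite. Let $\mathcal G$ be a full family of unions of cells, with width at most $E$ and excess at most $q-s$. In time $\mathcal O(qm\log m)$, we can change $\mathcal O(q)$ clusters to obtain a full family of unions of cells, with width at most $25E$ and excess at most $-s$.*

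**Lemma 2.5** (TRANSITION). *Let $\mathcal A,\mathcal B$ be families on the same point set, of width at most $W$. Let $\mathcal U\subseteq\mathcal A\cap\mathcal B$ and $h=|\mathcal A\setminus\mathcal U|+|\mathcal B\setminus\mathcal U|$. There is a sequence of $\mathcal O(h)$ steps from $\mathcal A$ to $\mathcal B$, each adding, removing or replacing one cluster, such that every intermediate list is a collection with these properties:*

1. *Its width is at most $6W$, and each point lies in at most three clusters.*
2. *Each of $\operatorname{out}$ and $\operatorname{ex}$ is at most the larger of its values on $\mathcal A$ and $\mathcal B$.*

*Given $W$, $\mathcal U$, and the cluster sizes and leaders, the sequence can be computed in time $\mathcal O(h^2)$.*

### 2.4 All aspects combined

The first epoch starts at time 0, with $D=0$ and an empty base and target. Its length is the largest power of two not exceeding $\max(1,K/2)$. After an epoch with data $(t,\ell,D,\mathcal G,\mathcal T)$, the next one starts at $t'=t+\ell$. Its data are computed from the summary of time $t'$.

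> **Procedure 2** NEWEPOCH
>
> 1. Put $j=4\ell-2$. Compute $\lambda(j)$ and $\lambda(-j)$, using $D$ as a $9\ell$-calm scale.
> 2. If $\lambda(-j)\le\alpha^2\lambda(j)$, put $\ell'=2\ell$ and $D'=D$. Otherwise put $\ell'=\max(1,\ell/2)$ and $D'=8\lambda(j)$.
> 3. Put $\mathcal G'=\text{GREEDY}(D')$, $s'=2\ell'-2$ and $E'=\max(20D',\lambda(-s'))$.
> 4. Obtain $\mathcal T'$ by applying REPAIR to $\mathcal G'$ with $s'$, $E'$ and $q=10\ell'$.
> 5. Compute a TRANSITION from $\mathcal A=\mathcal T[t']$ to $\mathcal T'$, with $W=25\max(E,E')$.

Here $E$ is the value from line 3 for the previous epoch, initially 0. The common family $\mathcal U$ for line 5 is specified in Section 3.4.

If $\ell\le2$, we run the procedure and set $\mathcal F=\mathcal T'$ before reporting the centers of time $t'$. If $\ell\ge4$, we set $\mathcal F=\mathcal A$. We spread the computation evenly over the first $\ell/4$ time steps of the new epoch, and the transition steps over the next $\ell/4$. Since $\ell'\ge\ell/2$, we reach $\mathcal F=\mathcal T'$ within the new epoch.

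## 3 Analysis

We assume the guarantees of Lemma 2.1 throughout. We begin with two ways of obtaining gain.

**Lemma 3.1** (Offline algorithm). *Run GREEDY$(D)$ with any quota $k'\ge1$ in place of $k$. Let $\phi$ be the size of the last pick's core if $k'$ picks are made, and let $\phi=1$ otherwise. For every family $\mathcal C$ of width at most $D$, the output $\mathcal G$ satisfies*
$$\operatorname{gain}(\mathcal G)\ge\operatorname{gain}(\mathcal C)+(k'-|\mathcal C|)(\phi-1).$$
*In particular, $\operatorname{ex}(\mathcal G)\le u(D)$ when $k'=k$. A run with $b$ non-isolated picks takes time $\mathcal O((b+1)m\log m)$.*

*Proof.* Let $\kappa$ be the number of picks. Their cores are disjoint, and each has at least $\phi$ points.

For $C\in\mathcal C$, the leaders of the cells meeting $C$ are pairwise within distance $3D$. So $C$ meets the core of at most one pick, and if it meets one, it is covered completely. If $C$ is not covered completely, one of these leaders, say $y$, is farther than $9D$ from all picks. The scan then stopped before reaching $y$, and $|C|\le|\operatorname{core}(y)|\le\phi$.

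Let $h_1$ clusters of $\mathcal C$ meet the core of a pick, and let $h_2$ be incompletely covered. Then $h_1+h_2\le|\mathcal C|$, and at least $\kappa-h_1$ of the cores avoid $\bigcup\mathcal C$. Hence
$$\Big|\bigcup\mathcal G\Big|\ge\Big|\bigcup\mathcal C\Big|-h_2\phi+(\kappa-h_1)\phi\ge\Big|\bigcup\mathcal C\Big|+(\kappa-|\mathcal C|)\phi .$$
Subtracting $\kappa$ proves the inequality, since $\kappa=k'$ or $\phi=1$.

The index gives the sorted list in time $\mathcal O(m\log m)$. For each pick, we visit the markers within distance $9D$, block them and update their nearest pick. Isolated picks visit disjoint sets of markers. Every other pick visits at most $m$. $\square$

**Lemma 3.2** (Merging). *Let $\mathcal C$ be a family, and partition its uncovered points into pieces. Suppose that all clusters and pieces have diameter at most $W$, and that $x$ clusters each have an outside point within distance $\gamma$. For every integer $0\le q\le\lceil x/2\rceil$, there are $q$ merges that raise the gain by at least $q$ and leave a family of width at most $3W+2\gamma$.*

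*Proof.* Form a graph on the clusters and pieces. Join each of the $x$ clusters to the set containing its nearby outside point. A minimal edge cover of the non-isolated vertices is a forest of stars with at least $x/2$ edges. Merge along $q$ of these edges. Each merge joins a cluster with another cluster or a piece. It therefore raises the gain by at least one and does not raise the number of clusters. The union of a star has diameter at most $3W+2\gamma$. $\square$

### 3.1 Stability of the greedy clustering

Let $P\subseteq Q$, $\eta\le D_0$ and $4D_0\le D\le D_1$. A set $X\subseteq Q$ is *crowded* if some point of $Q\setminus X$ is within distance $9D_1$ of it. An *island* is a nonempty uncrowded set of diameter at most $4D_0$. Distinct islands are disjoint. An island contains at most one pick of GREEDY$(D)$ on $P$, and such a pick is isolated.

**Lemma 3.3** (Most picks lie in islands). *Let $\sigma=g_Q(42D_1)-g_P(D_0)$. At most $4\sigma$ picks of GREEDY$(D)$ on $P$ lie outside islands.*

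*Proof.* Let $\mathcal C$ attain $g_P(D_0)$, and let $x$ of its clusters be crowded. Lemma 3.2, applied on $Q$ with singleton pieces, gives $x\le2\sigma$. The other clusters of $\mathcal C$ are islands.

Let $b$ picks lie outside islands. We may assume $b>x$. The core of such a pick lies within distance $4D$ of it, and so avoids all islands. Each crowded cluster meets at most one of these cores. Thus at least $b-x$ of them avoid $\bigcup\mathcal C$.

View $\mathcal C$ as $k$ slots, some possibly empty. At most $k-b$ of its islands contain a pick. So at least $b-x$ slots are empty or hold an island without a pick. Put $b-x$ of the above cores into these slots, discarding the previous contents. The result is a family of width at most $8D_1$.

We claim that each replacement raises the gain, or preserves it and introduces a crowded cluster. Consider the core of a pick $c$. It is not an island, because it contains $c$.

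**Case 1: the slot was empty.** The gain rises unless the core is a singleton. A singleton that is not an island is crowded.

**Case 2: the slot held an island $C$.** This island is a union of cells, so it contains a marker $y$. We have $\operatorname{core}(y)=C$ and $\rho(y)\le D_0$. No pick is within distance $9D$ of $y$, so $c$ precedes $y$ in the sorted list. Hence $|\operatorname{core}(c)|\ge|C|$. If equality holds, the tie-breaking rule gives $\rho(c)\le D_0$. The core then has diameter at most $2D_0+2\eta\le4D_0$, so it is crowded.

Let $b_1$ replacements raise the gain, and let $b_2=b-x-b_1$. Lemma 3.2 yields a family on $Q$ with width at most $24D_1+18D_1$ and gain at least $g_P(D_0)+b_1+b_2/2$. Therefore $b-x\le2\sigma$, and $b\le4\sigma$. $\square$

Suppose that $D$ is $H$-calm with $H\le10K$. Take $Q=P$, $D_0=D/4$ and $D_1=D$. Then $\sigma=u(D/4)-u(42D)\le2H$, so
$$\text{GREEDY}(D)\text{ makes at most }8H\text{ non-isolated picks.}\tag{3}$$

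The next lemma places no restriction on the ratio between $D$ and $D'$.

**Lemma 3.4** (Stability). *Let $t'=t+\ell$ with $1\le\ell\le K$. Suppose that $D$ and $D'$ are both $10\ell$-calm at both times. Let $\mathcal G$ be the output of GREEDY$(D)$ at time $t$, and $\mathcal G'$ that of GREEDY$(D')$ at time $t'$. Then $\mathcal G$ and $\mathcal G'$ have a common subfamily containing all but $\mathcal O(\ell)$ clusters of each. Given both runs, such a subfamily can be found in time $\mathcal O(m\log m)$.*

*Proof.* Define islands using $Q=P^t\cup P^{t'}$, $D_0=\min(D,D')/4$ and $D_1=\max(D,D')$. Both $\eta^t$ and $\eta^{t'}$ are at most $D_0$. For either $P\in\{P^t,P^{t'}\}$,
$$g_Q(42D_1)-g_P(D_0)\le\ell+u_P(D_0)-u_P(42D_1)\le21\ell .$$

Call an island *clean* if it avoids $P^t\triangle P^{t'}$ and $Y^t\triangle Y^{t'}$. Only $\mathcal O(\ell)$ islands are not clean. By Lemma 3.3, each run has at most $\beta=\mathcal O(\ell)$ picks outside clean islands.

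A clean island $X$ is a union of cells at both times and has the same markers at both times. In either run, each of its markers $x$ has $\operatorname{core}(x)=X$, and $\rho(x)$ is the largest distance from $x$ to a marker of $X$. Thus the markers of clean islands have the same relative order in the two runs.

The first marker of $X$ cannot be blocked from outside. It is picked if the scan reaches it, and its cluster is then $X$. Consequently, both runs select a prefix of the same ordered list of clean islands. If the prefixes are equal, each run has at most $\beta$ other clusters. Otherwise, the run with the shorter prefix made $k$ picks. The common prefix then has at least $k-\beta$ members, and the same bound follows.

To find a common subfamily, consider each marker that is an isolated pick in both runs, with clusters $A$ and $B$. Accept the pair if
$$|A|=|A\cap P^{t'}|=|B\cap P^t|=|B|.$$
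Parts 1 and 3 of Lemma 2.1 provide these numbers by one pass over the cells. In an accepted pair, $A$ and $B$ are concentric balls of $P^t\cap P^{t'}$ of the same size, so $A=B$. Every island of the common prefix is accepted. $\square$

### 3.2 Maintaining invariants

**Lemma 3.5.** *Every epoch has $\ell\le K$ and satisfies the three invariants. Its target is full, has excess at most $-s$, and has width at most $25E\le c_0\delta^t(s)$, where $c_0=4000\alpha^4$.*

*Proof.* At time 0 we have $u\equiv-K$ and $s\le K\le8\ell$, so all claims hold. Assume that they hold at time $t$. At time $t'$, the scale $D$ is $9\ell$-calm. Since $s'\le j\le9\ell$, all calls to ESTIMATE are valid. The value $\lambda(j)$ is finite because $j\ge0$.

**Case 1: $\lambda(-j)\le\alpha^2\lambda(j)$.** Here $s'=j$ and $\delta^{t'}(-j)\le\alpha^3\delta^{t'}(j)$, which is the slack invariant. In particular, $\delta^{t'}(-j)$ is finite. No excess is below $-K$, so $\ell'=2\ell\le j\le K$. The calm invariant holds because $9\ell\le8\ell'$. The scale invariant follows from $\delta^t(1-\ell)\le\delta^{t'}(1-2\ell)$.

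**Case 2: $\lambda(-j)>\alpha^2\lambda(j)$.** Now
$$8\delta^{t'}(j)\le D'\le8\alpha\delta^{t'}(j),\qquad 42D'=\alpha\lambda(j)<\lambda(-j)/\alpha\le\delta^{t'}(-j).$$
So $D'$ is $j$-calm with $j\le8\ell'$, and it satisfies the scale invariant. If $\ell=1$, then $s'=0$ and the slack invariant is trivial. Otherwise $s'=s-\ell$, and (1) gives
$$\delta^{t'}(-s')\le\delta^t(-s)\le\alpha^3\delta^t(s)\le\alpha^3\delta^{t'}(s').$$

In both cases, $\operatorname{ex}(\mathcal G')\le u^{t'}(D')\le8\ell'\le q-s'$. The scale and slack invariants give
$$E'\le160\alpha\,\delta^{t'}(-s')\le160\alpha^4\delta^{t'}(s')<\infty .$$
Thus REPAIR applies and produces the claimed target. $\square$

### 3.3 Approximation guarantee

**Lemma 3.6.** *At every time $\tau$, all but at most $z$ points are within distance $12c_0r^\tau_{\mathrm{OPT}}$ of a reported center.*

*Proof.* By (1), the target of an epoch starting at $t$ satisfies
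$$25E\le c_0\delta^t(s)\le c_0\delta^\tau(0)\le2c_0r^\tau_{\mathrm{OPT}}\qquad\text{for }t\le\tau\le t+s.\tag{4}$$
For these $\tau$, (2) also gives $\operatorname{out}(\mathcal T[\tau])\le z$. Since $\ell-1\le s$, this proves the lemma whenever $\mathcal F$ is the target of the current epoch.

In the remaining case, the previous epoch has $\ell\ge4$, and $t'\le\tau\le t'+\ell/2-1$. Since $\ell\le s$, the family $\mathcal A=\mathcal T[t']$ has $\operatorname{out}\le z$ and $\operatorname{ex}\le2-\ell$. The same holds for $\mathcal T'$, because $s'\ge\ell-2$. By Lemma 2.5, it also holds for $\mathcal F$. At most $\ell/2-1\le\ell-2$ points have arrived since $t'$, so (2) gives $\operatorname{out}(\mathcal F[\tau])\le z$.

Finally, $\tau\le t+s$ and $\tau\le t'+s'$. Thus (4) applies to both targets, and $\mathcal F$ has width at most $6W\le12c_0r^\tau_{\mathrm{OPT}}$. $\square$

### 3.4 Computing recourse and update time

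**Lemma 3.7.** *Each update changes $\mathcal O(1)$ centers and takes time $\mathcal O(m\log^2m)$, apart from maintaining the summary.*

*Proof.* By the proof of Lemma 3.5, both $D$ and $D'$ are $9\ell$-calm at time $t'$. Hence both are $10\ell$-calm at times $t$ and $t'$, and Lemma 3.4 applies.

Let $\mathcal U$ consist of the common clusters found by that lemma that neither call to REPAIR changed. These clusters belong to both $\mathcal A$ and $\mathcal T'$. Each repair changes $\mathcal O(\ell)$ clusters, and $\mathcal A$ has at most $\ell$ new singletons. Therefore $h=\mathcal O(\ell)$ in Lemma 2.5, and we perform $\mathcal O(1)$ transition steps per update. This includes the case $\ell\le2$.

A transition step changes one cluster of $\mathcal F$ and at most one added singleton. An insertion adds at most one center. A deletion affects at most three clusters, or replaces one added singleton. So the recourse is $\mathcal O(1)$.

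By (3), Lemma 3.1 and Lemmas 2.3–2.5, Procedure 2 takes time $\mathcal O(\ell m\log^2m)$. For the transition, we use $h=\mathcal O(\min(\ell,m))$. This work is spread over $\Omega(\ell)$ updates.

Every cluster of $\mathcal F$ is a union of singletons and surviving parts of cells from the last two epoch starts. Each cell is used a constant number of times. By part 3 of Lemma 2.1, all centers can be recomputed in time $\mathcal O(m)$ per update. $\square$

### 3.5 Robustness to adversarial inputs

Randomness is used only in the summary. Each sample is drawn after the set it samples has been determined, and the event that it succeeds does not refer to later updates. All other arguments hold for every update sequence, so they apply to an adaptive adversary.

Lemmas 3.6 and 3.7 with $m=\mathcal O(K\log N)$ prove the randomized part of Theorem 1.1. With the trivial summary, they prove the deterministic part.

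## A Missing proofs from Section 2.3

*Proof of Lemma 2.3.* Let $D$ be the given calm scale. We label each $E\ge0$ as *low* or *high*, so that low implies $E<8\delta(j)$ and high implies $\delta(j)\le42E$.

If $E<\eta$, label it low. This is correct because $\eta\le2\delta(j)$. Otherwise run GREEDY$(E)$, and abort as soon as it makes more than $8H$ non-isolated picks. By (3), an abort means that $E$ is not $H$-calm. There are four outcomes.

- The run finishes with excess at most $j$. Then $\delta(j)\le20E$, and we label $E$ high.
- The run finishes with larger excess. Then $u(E)>j$ by Lemma 3.1, and we label $E$ low.
- The run aborts and $E\ge D$. Then $E\ge8\delta(H)$, so $u(42E)<-H\le j$. We label $E$ high.
- The run aborts and $E<D$. Then $u(42E)\ge-H$, so $E<8\delta(H)\le8\delta(j)$. We label $E$ low.

Take as breakpoints $0$, $\eta$, $D$ and all values $d(x,y)/3$ and $d(x,y)/9$ for markers $x,y$. The label is constant from each breakpoint up to, but excluding, the next.

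If $0$ is high, then $\delta(j)=0$. If the last breakpoint is low, then $\delta(j)=\infty$. Otherwise, bisection finds consecutive breakpoints $E^-<E^+$ that are low and high, respectively. This does not require monotone labels. All of $[E^-,E^+)$ is low, so $E^+\le8\delta(j)$. We return $42E^+$. There are $\mathcal O(\log m)$ runs, each taking time $\mathcal O(Hm\log m)$. $\square$

*Proof of Lemma 2.4.* Assume $P\ne\emptyset$. Call $C\in\mathcal G$ *exposed* if some cell leader outside $C$ is within distance $11E$ of the leader of $C$. One weight query to the index decides this. An unexposed cluster is farther than $9E$ from all other points.

Suppose first that at least $2q$ clusters are exposed. Apply Lemma 3.2 to $2q$ of them, with the uncovered cells as pieces. After $q$ merges, the excess is at most $-s$ and the width is at most $25E$. Then add uncovered cells as clusters until the family is full. At most $q$ cells are added, and the gain does not fall. This takes time $\mathcal O(qm+m\log m)$.

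Now suppose that $x<2q$ clusters are exposed. Release them, together with the $q$ smallest unexposed clusters, or all unexposed clusters if there are fewer than $q$. Let $\mathcal R$ be the retained clusters and $P^\circ=P\setminus\bigcup\mathcal R$. Run GREEDY$(E)$ on $P^\circ$ with quota $k'=k-|\mathcal R|$. Return its clusters together with $\mathcal R$. The result is full and has width at most $20E$.

Since $P^\circ$ is farther than $9E$ from $\bigcup\mathcal R$, the existing index serves for this run. The run makes at most $3q$ picks. Indeed, if $|\mathcal G|=k$, then $k'\le3q$. Otherwise, the released clusters cover $P^\circ$, and each contains at most one pick. The bounds on time and on changed clusters follow.

It remains to bound the excess. Let $\phi$ be as in Lemma 3.1.

**Case 1: every retained cluster has at least $\phi$ points.** Let $\mathcal C$ attain $g_P(E)$. Each of its clusters lies in $P^\circ$ or inside one retained cluster. Let $h$ of them lie in $P^\circ$. By Lemma 3.1, the new clusters have at least the gain of these $h$ clusters plus $(k'-h)(\phi-1)$.

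Each retained cluster has at least the total gain of the clusters of $\mathcal C$ inside it. If $h>k'$, then at least $|\mathcal R|-(k-h)=h-k'$ retained clusters contain none, and each of these has gain at least $\phi-1$. The total gain is therefore at least $g_P(E)$, and the excess is at most $u(E)\le-s$.

**Case 2: some retained cluster has fewer than $\phi$ points.** Then exactly $q$ unexposed clusters were released, each with gain at most $\phi-2$. Also $k'\ge x+q$. Apply Lemma 3.1 to the family of the $x$ exposed clusters. The new clusters exceed its gain by at least $q(\phi-1)$. Hence the total gain exceeds that of $\mathcal G$ by at least $q$, and the excess is at most $-s$. $\square$

*Proof of Lemma 2.5.* Keep $\mathcal U$ throughout. Form a bipartite graph on $\mathcal A\setminus\mathcal U$ and $\mathcal B\setminus\mathcal U$, joining clusters whose leaders are within distance $2W$. Intersecting clusters are adjacent. Use a minimal edge cover to partition the vertices of positive degree into stars. Every star has a member on each side, and its union has diameter at most $6W$.

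For each star, replace one of its $\mathcal A$-members by the union of the star, and then remove its other $\mathcal A$-members. These steps uncover no point and do not raise the number of clusters. Call the result $\mathcal A^*$, and define $\mathcal B^*$ symmetrically. We go from $\mathcal A$ to $\mathcal A^*$, then to $\mathcal B^*$, and then to $\mathcal B$ by reversing the symmetric steps. A point lies in at most two star unions and one other cluster at any time.

The collections $\mathcal A^*$ and $\mathcal B^*$ differ only in clusters of degree zero. Each of these is disjoint from all other clusters of both collections. Pad the shorter of the two lists of such clusters with empty sets, which do not count as clusters. Order the lists so that their sizes satisfy
$$a_1\le a_2\le\cdots\qquad\text{and}\qquad b_1\ge b_2\ge\cdots .$$
In step $i$, replace the $i$-th set of the first list by the $i$-th set of the second. The number of clusters changes monotonically, so it stays at most $k$.

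Step $i$ changes $\operatorname{out}$ by $a_i-b_i$, and it changes $\operatorname{ex}$ by $\max(a_i-1,0)-\max(b_i-1,0)$. Both increments are nondecreasing in $i$. Thus both quantities are convex along this part of the sequence and attain their maxima at its ends. $\square$

## B Missing proof from Section 2.1

*Proof of Lemma 2.1.* Put $T=K\lceil\log_2N\rceil$ and $T_i=2^iT$. We use the $\mathcal O(\log N)$ levels $i\ge0$ up to the first with $T_i\ge N$.

**Jobs.** For every level $i$ and multiple $a$ of $T_i$, a job $(i,a)$ runs during updates $a+1,\dots,a+T_i$. It partitions $P^a$ into *groups* and a *remainder* of at most $56T_i$ points. For $a\le0$, we set $P^a=\emptyset$ and the job is empty.

Let $b$ be the largest multiple of $T_{i+1}$ with $b+T_{i+1}\le a$. Then $a-b\le3T_i$, and at the top level $b\le0$. The job inherits the groups of the finished job $(i+1,b)$ by a pointer. Let $R$ consist of the points of $P^a$ that belong to that job's remainder or arrived after time $b$. Thus $|R|\le115T_i$.

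While $|R|>56T_i$, perform the following round.

1. Draw $\Theta(\log N)$ independent samples, each of $4k$ uniform points of $R$.
2. Choose the sample that minimizes the radius $r$ needed to cover $\lceil|R|/2\rceil$ points of $R$.
3. Remove these points from $R$, and group them by their nearest sample point.

The new groups have diameter at most $2r$. There are at most two rounds, so the job takes time $\mathcal O(kT_i\log N)$. All levels together cost $\mathcal O(k\log^2N)$ per update.

**Accuracy.** Fix a round, and take a family attaining $\delta^a(10K+3T_i)$. It leaves at most $11K+3T_i\le14T_i<|R|/4$ points uncovered. A cluster containing $x$ points of $R$ is missed by a sample with probability at most $e^{-4kx/|R|}$. Since $xe^{-4kx/|R|}\le|R|/(4ek)$, the expected number of points of $R$ in missed clusters is at most $|R|/(4e)$.

By Markov's inequality, this number is at most $|R|/4$ with probability at least $1-1/e$. This holds conditionally on everything that precedes the sample. By repetition and a union bound, with high probability every round has
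$$r\le\delta^a(10K+3T_i).\tag{5}$$

**Cells.** Let $\Pi_a$ partition the current point set into the surviving parts of the groups of job $(0,a)$ and singletons for all other points. We use $\Pi_a$ at times $\tau\in[a+2T,a+3T)$. It has $\mathcal O(k\log N)$ groups and $\mathcal O(T)$ cells in total. Points inserted in the last $2T$ updates are singletons. Let $\eta$ be twice the largest radius $r$ of its groups, or zero if there are none.

A group created by job $(i,a)$ is used as a cell only at times
$$\tau\le a+3(T_{i-1}+\dots+T_0)+3T=a+3T_i .$$
So (1) and (5) give $\eta^\tau\le2\delta^\tau(10K)$, proving part 1.

Store each such group as a list sorted by age, with a counter. Keep it up to date under deletions until time $a+5T_i$. A point belongs to $\mathcal O(\log N)$ maintained lists. This gives part 3.

**Markers.** Between times $a+T$ and $a+2T$, *register* the cells of $\Pi_a$ at a constant rate. From time $a+T$ until time $a+3T$, also register its new singleton cells on arrival. Between times $a+3T$ and $a+4T$, unregister its cells at a constant rate. Let $Y$ be the set of current leaders of all registered cells.

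Only a constant number of partitions have registered cells at once, and the index keeps a separate weight for each. An update changes at most one cell in each partition. Hence $|Y|=\mathcal O(T)$, and $\mathcal O(1)$ markers and weights change per update. This proves part 2. Updating the index takes time $\mathcal O(m\log m)=\mathcal O(K\log^2N)$. $\square$

## C How to avoid the dependence on $z$

*Proof of Theorem 1.2.* If $\epsilon z<12k$, use Theorem 1.1. Otherwise put $\ell=\lfloor\epsilon z/6\rfloor\ge2k$. Maintain the cells of Appendix B, without markers or an index, in time $\mathcal O(k\log^2N)$ per update. There are $m=\mathcal O(z\log N)$ cells. We compute a target for every multiple $t$ of $\ell$.

Take a family attaining $\delta^t(2\ell)$, and discard its clusters with fewer than $\ell/k$ points. The resulting family $\mathcal C$ has $\operatorname{out}(\mathcal C)\le K+3\ell\le z+4\ell$.

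Choose as *candidates* the leaders of all groups and of $\Theta((mk/\ell)\log N)$ uniformly sampled cells. There are $\mathcal O(\epsilon^{-1}k\log^2N)$ candidates. Each cluster of $\mathcal C$ meets a group or consists of at least $\ell/k$ singleton cells. So, with high probability, each meets the cell of a candidate.

Run GREEDY$(D)$ with only the candidates in the sorted list, ties broken by age, and $12D$ in place of $9D$ in line 3. The output has width at most $26D$.

Suppose that $D\ge D^*=\max(\eta^t,\delta^t(2\ell))$. If a cluster of $\mathcal C$ is not covered completely, its candidate is farther than $9D$ from all picks. Then $k$ picks were made, and the cluster has at most $\phi$ points. The count in Lemma 3.1 therefore shows that the output covers at least as many points as $\mathcal C$.

The run depends on $D$ only through comparisons of $3D$, $9D$ and $12D$ with distances between candidates and cell leaders. Bisection over $\eta^t$ and the larger breakpoints thus finds a scale $D\le D^*\le2\delta^t(2\ell)$ whose output has $\operatorname{out}\le z+4\ell$. This output is the target. It takes time $\mathcal O(\epsilon^{-1}km\log^3N)$ to compute. By (1), its width bound $26D$ is $\mathcal O(r_{\mathrm{OPT}}^\tau)$ for $t\le\tau\le t+2\ell$.

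The previous target, restricted to $P^t$, has $\operatorname{out}\le z+5\ell$. Lemma 2.5 with $\mathcal U=\emptyset$ gives a transition of $\mathcal O(k)$ steps to the new target, in time $\mathcal O(k^2)$. Spread the computation over the first half of the next $\ell$ updates and the transition over the second half. Report the leaders of the surviving clusters.

At most $z+6\ell\le(1+\epsilon)z$ points are ever uncovered, and the recourse is $\mathcal O(1)$. Each target cluster stores its singleton cells in one list sorted by age, so all leaders and sizes can be found in time $\mathcal O(k\log N)$. The time per update is $\mathcal O(\epsilon^{-2}k\log^4N)$. $\square$

## D One swap is not enough

*Proof of Proposition 1.3.* Let $R$ exceed the approximation ratio. The metric space consists of three pairs $A_1,A_2,A_3$ and a triple $B$. Distances are $1$ within a pair, $R$ within $B$, and $R^2$ otherwise.

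Insert all nine points. Five must be covered, so $r_{\mathrm{OPT}}=R$. An approximate solution has radius below $R^2$. It must therefore have one center in $B$ and one in a pair, say $A_1$.

Now delete a point of $A_1$. Four points must be covered, so $r_{\mathrm{OPT}}=1$. An approximate solution has radius below $R$, and so has one center in $A_2$ and one in $A_3$. Both centers have been replaced. $\square$
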